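# What a Scheduling Buffer Buys under Identical Days: A Threshold for Approximate EFX and a Cube-Root Law for Maximin Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider temporal fair division among $n$ agents with additive valuations, where the same goods arrive in each of $T$ rounds and a scheduling buffer of size $r$ lets each good wait up to $r-1$ rounds. We ask how the best fairness ratio depends on $r$.

For Temporal Envy-Freeness Up to Any Good (TEFX) there is a sharp threshold. When $r<T$, a positive ratio can be guaranteed if and only if $r\ge n/2$ and $T\ge n$. The ratio $1/2$ is then achievable in polynomial time, and for $r\le n-2$ no larger ratio holds for all $T\ge n$. For Temporal Maximin Share (TMMS) the dependence is gradual. For $2\le r\le n$, the best ratio that holds for all $T$ is $\Theta((r/n)^{1/3})$. Finally, exact TEFX and exact TMMS can both fail for two agents, for every odd $T\ge3$ and every $r<T$.

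## 1 Introduction

In temporal fair division, goods arrive over several rounds, and the cumulative allocation must be fair after each round (He et al., 2019; Elkind et al., 2025; Cookson et al., 2025). This requirement is often impossible to meet. Choi and Li (2026a) therefore added *scheduling*, which allows the allocator to postpone each good for a bounded time.

For arbitrary arrivals, a short delay is of little use, because an adversary can separate the arrivals by empty rounds. This is not possible under *identical days*, where every round brings the same goods. In that setting, Choi and Li obtain temporal envy-freeness up to one good (TEF1) with a buffer of size $n/2$, and they leave the existence of TEFX and TMMS allocations with scheduling open.

Existence is only part of the matter, since a designer who chooses a buffer needs to know what each extra round of waiting is worth. We therefore ask: *under identical days, what is the best approximation of TEFX and of TMMS as a function of the buffer size?*

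### 1.1 Main Results

Table 1 compares our results with earlier ones. Our algorithms work for arbitrary additive valuations, and our counterexamples use identical valuations.

- **Exact fairness.** For two agents and odd $T\ge 3$, no buffer $r<T$ guarantees TEFX or TMMS. This answers both existence questions above.
- **Approximate TEFX.** Over horizons $T\ge n$, no positive ratio is possible for $r<n/2$, and the optimal ratio is exactly $1/2$ for $n/2\le r\le n-2$.
- **Approximate TMMS.** For $2\le r\le n$, the optimal ratio is $\Theta((r/n)^{1/3})$. In particular, a delay of one round gives $\Omega(n^{-1/3})$, whereas a constant ratio needs $r=\Omega(n)$. This is our main technical result.

**Table 1.** Guarantees under identical days. ✓ marks a possibility and ✗ an impossibility.

| Notion | Earlier results | This paper |
|---|---|---|
| TEFX, TMMS | ✗ for $r=1$ (Choi and Li, 2026a) | ✗ for $n=2$, odd $T\ge3$, all $r<T$ (Theorem 3) |
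| $\alpha$-TEFX | ✓ $1/2$ for $n=2$ (Choi and Li, 2026a) | ✗ every $\alpha>0$ if $r<T$ and $\min\{2r,T\}<n$ (Theorem 4) |
| | | ✓ $1/2$ if $\min\{2r,T\}\ge n$ (Theorem 5) |
| | | ✗ every $\alpha>1/2$ if $r\le n-2$ and $T=2n-1$ (Theorem 4) |
| $\alpha$-TMMS | ✓ $1/n$ (Chen, 2026) | optimal ratio $\Theta((r/n)^{1/3})$ for $2\le r\le n$ (Theorems 6 and 7) |

### 1.2 Related Works

The closest work is Choi and Li (2026a); see also Choi and Li (2026b). Their $1/2$-TEFX guarantee for two agents corresponds to $n=2$ and $r=1$ in Theorem 5, and we borrow the two-phase schedule of their TEF1 algorithm. The static problem in our first phase is one of goods with copies (Gafni et al., 2023). Our solution cuts a line of goods, as Kyropoulou et al. (2020) do to obtain EF1 for two groups.

For arbitrary arrivals, Chen (2026) computes $1/n$-TMMS allocations, and a two-round instance of Choi, Li and Teh (2026) shows that this ratio is optimal. With empty rounds inserted, that instance applies to every $r<T$. Igarashi et al. (2024) study repeated allocation of the same items. Adams and Segal-Halevi (2026) construct *top-balanced* repeated assignments, in which every agent has one of the best $\lceil n/t\rceil$ items after day $t$. The labels in our proof of Theorem 7 adapt this idea. Amanatidis et al. (2026) study online allocation with a different buffer, which limits the number of stored goods.

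## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. An instance has $n\ge2$ agents with nonnegative additive valuations $v_i$, a horizon $T$, and a buffer size $r\ge1$, all known in advance.

**Definition 1 (Identical Days).** There is a set $M$ of $m$ goods such that one copy of each good of $M$ arrives in every round. The goods arriving in round $s$ are called *day $s$*.

**Definition 2 (Scheduling).** A good of day $s$ is handed out, irrevocably, in a round $t$ with $s\le t\le\min\{s+r-1,T\}$. We write $A_i^t$ for the bundle of agent $i$ after round $t$.

All instances below have identical days. As in Choi and Li (2026a), a postponed good counts as arriving when it is handed out. Let $\alpha\in(0,1]$.

**Definition 3 ($\alpha$-TEFX).** An allocation is $\alpha$-EFX if $v_i(A_i)\ge\alpha\, v_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$. It is $\alpha$-TEFX if $A^t$ is $\alpha$-EFX for every $t\in[T]$.

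**Definition 4 ($\alpha$-TMMS).** The maximin share $\mu_i(S)$ is the largest $x$ such that $S$ can be partitioned into $n$ bundles, each worth at least $x$ to agent $i$. An allocation is $\alpha$-TMMS if $v_i(A_i^t)\ge\alpha\,\mu_i(\bigcup_jA_j^t)$ for all $i$ and all $t\in[T]$.

We omit $\alpha$ when it equals $1$.

## 3 Standard Tools

### 3.1 Picking Sequences

The following observation underlies the ordering reduction of Bouveret and Lemaître (2016), which Cookson et al. (2025) apply day by day.

**Observation 1.** If agents take turns picking a favourite remaining good of $M$, then the agent who makes the $k$-th pick gets at least her $k$-th largest value.

### 3.2 Static Allocation and Rounding

**Theorem 1** (Amanatidis et al., 2017)**.** For additive valuations, an allocation giving every agent half of her maximin share can be computed in polynomial time.

**Theorem 2** (Lenstra et al., 1990; Bezáková and Dani, 2005)**.** Suppose items are assigned fractionally to clients with nonnegative additive values, each item to a total extent of at most $1$. In polynomial time one can find an integral assignment in which each client receives only items of which she had a positive fraction, and loses at most the largest value of such an item.

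### 3.3 Random Matchings

We include a proof of the following standard Chernoff-type bound.

**Lemma 1.** Let $y_{i\ell}\in[0,\beta]$ for $i,\ell\in[n]$, let $\pi$ be a uniformly random permutation, and let $X=\sum_i y_{i\pi(i)}$. If $\mathbb E X\le1/16$, then $\Pr[X>1/2]\le e^{-1/(6\beta)}$.

*Proof.* Any $j$ prescribed values of $\pi$ occur with probability at most $(n-j)!/n!\le(e/n)^j$. Using $2^u\le1+u$ on $[0,1]$ and expanding the product gives
$$\mathbb E\,2^{X/\beta}\le\mathbb E\prod_i\Big(1+\frac{y_{i\pi(i)}}\beta\Big)\le\prod_i\Big(1+\frac e{n\beta}\sum_\ell y_{i\ell}\Big)\le \exp\Big(\frac{e}{16\beta}\Big).$$
Markov's inequality finishes the proof, since $\frac{\ln2}2-\frac e{16}>\frac16$. ∎

## 4 Identical Days with Scheduling

### 4.1 TEFX and TMMS

For two agents and even $T$, a buffer of size $2$ lets both agents receive a full copy of $M$ every second round. For odd $T$, even a buffer of size $T-1$ can fail.

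**Theorem 3.** For every odd $T\ge3$, there is an instance with two agents, identical positive valuations and four goods per day that has neither a TEFX nor a TMMS allocation for any $r<T$.

*Proof.* Let $a=3T$ and $B=T(2a-1)$. Each day has one large good of value $B$, two medium goods of value $a$, and one unit good of value $1$.

Write $d=v(A_1)-v(A_2)$. EFX says that $|d|$ is at most the value of each good in the richer bundle. If this fails, moving the offending good raises the smaller bundle value, so the poorer agent is below her maximin share. It therefore suffices to rule out TEFX.

After round $T$ we have $d=xB+ya+z$, where $x,y,z$ are the differences between the agents' numbers of large, medium and unit goods. Here $x$ and $z$ are odd, $y$ is even, $|y|\le2T$ and $|z|\le T$. By symmetry, assume $x<0$. If $x\le-3$, then $d\le-2B+2T<-B$, which violates EFX. Hence $x=-1$ and
$$d=-(2T-y)a+(z+T).$$
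If $y<2T$, then agent 2 has a medium good and $d\le-2a+2T<-a$. If $y=2T$ and $z>-T$, then agent 1 has a unit good and $d\ge2$. Both violate EFX. So agent 1 receives every medium good and agent 2 receives every unit good.

After round $T-1$, all of day 1 and none of day $T$ has been handed out. At that time $d=x'B+y'a-z'$, where $x'$ is an integer, $2\le y'\le2T-2$ and $1\le z'\le T-1$. Thus $a<y'a-z'<B-1$. If $x'\ge0$, then $d>a$ while agent 1 has a medium good. If $x'<0$, then $d<-1$ while agent 2 has a unit good. Again both violate EFX. ∎

### 4.2 $\alpha$-TEFX

We first prove the impossibility results and then match them.

**Theorem 4.** In each of the following cases, some instance with identical bi-valued valuations has no $\alpha$-TEFX allocation:

1. $\alpha>0$, $r<T$ and $\min\{2r,T\}<n$;
2. $\alpha>1/2$, $r\le n-2$ and $T=2n-1$.

*Proof.* Each day has one large good of value $1$ and $n-1$ small goods of value $\varepsilon>0$. Suppose an $\alpha$-TEFX allocation exists.

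After round $r$, at least $n$ goods have been handed out. No bundle is then empty, since otherwise another bundle would contain two goods and violate $\alpha$-EFX. At most $r$ large goods have arrived. So from round $r$ on, *at most $r$ agents have no small good*.

**Case 1:** Choose $\varepsilon$ with $nT\varepsilon<\alpha$. After round $\min\{2r,T\}$, at least $r+1$ and fewer than $n$ large goods have been handed out. Some agent has none, so her value is below $\alpha$. Every large good must therefore be alone in its bundle. This gives $r+1$ agents without a small good, a contradiction.

**Case 2:** Choose $\varepsilon$ with $1+nT\varepsilon<2\alpha$. After round $T$, some agent has at most one large good, so her value is below $2\alpha$. Hence no bundle contains two large goods and a further good. An agent with a small good thus has at most one large good, and every other agent has at most two. This accounts for at most $n+r<T$ large goods, a contradiction. ∎

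**Theorem 5.** If $r\ge n/2$ and $T\ge n$, a $\frac12$-TEFX allocation can be computed in polynomial time.

> **Algorithm 1.** Returns a $\frac12$-TEFX allocation
> 1. Compute the sets $B_1,\dots,B_n$ of Lemma 2.
> 2. In round $\lceil n/2\rceil$, give each agent $i$ a copy of $B_i$, using the earliest copies.
> 3. In round $n$, give each agent $i$ a copy of $M\setminus B_i$.
> 4. Give each later day, on arrival, to a single agent, cycling through the agents.

*Proof.* The main task is to make the first release fair without giving anyone two copies of a good.

**Lemma 2.** One can compute in polynomial time sets $B_1,\dots,B_n\subseteq M$ that satisfy the $\frac12$-EFX inequalities, such that every good lies in $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ of the sets.

*Proof.* An agent with $v_i(M)=0$ is always satisfied, so we may replace her valuation and normalize $v_i(M)=1$ for all $i$. Order the goods as $g_1,\dots,g_m$. Let $k_i$ be the least $k$ with $v_i(\{g_1,\dots,g_k\})\ge1/2$. Call agent $i$ *heavy* if $v_i(g_{k_i})>1/2$, and *light* otherwise. Two agents are in the same *class* if they have the same index $k_i$ and are both heavy or both light.

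Two agents from different classes can split $M$ so that each gets value at least $1/2$. If $k_i<k_j$, agent $i$ takes the first $k_i$ goods and agent $j$ takes the rest. If $k_i=k_j$, the heavy agent takes $g_{k_i}$ and the light agent takes the rest.

**Case 1:** Every class has at most $\lceil n/2\rceil$ agents. List the agents class by class, and pair positions $j$ and $j+\lceil n/2\rceil$ for $j\le\lfloor n/2\rfloor$. Paired agents are in different classes, and each pair splits a copy of $M$ as above. If $n$ is odd, the unpaired agent takes $M$. Each agent values her own set at least $1/2$ and every set at most $1$.

**Case 2:** A heavy class with index $k$ has more than $\lceil n/2\rceil$ agents. Use $\lfloor n/2\rfloor$ copies of $\{g_k\}$ and $\lceil n/2\rceil$ copies of $M\setminus\{g_k\}$. Fewer than $\lfloor n/2\rfloor$ agents lie outside the class, so each of them can take the set she prefers. The class members take the remaining sets. Only singletons can be envied, so EFX holds.

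**Case 3:** A light class with index $k$ has more than $\lceil n/2\rceil$ agents. Cut $M$ into the three parts
$$\{g_1,\dots,g_{k-1}\},\qquad\{g_k\},\qquad\{g_{k+1},\dots,g_m\}.$$
Each class member values each part at most $1/2$. Select $\lfloor n/2\rfloor$ class members. Every unselected agent takes a copy of her favourite part. Every selected agent is paired with a distinct unselected agent and takes the complement of that agent's part.

A selected agent has value at least $1/2$. Every set is a union of at most two parts, so an unselected agent values it at most twice as much as her own.

In all three cases each good is used $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ times. ∎

Step 2 uses only copies that have arrived, and it uses all of the first $\lfloor n/2\rfloor$ days. Step 3 uses exactly the remaining copies from the first $n$ days. Thus no good waits more than $\lceil n/2\rceil-1\le r-1$ rounds.

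Before round $n$, the allocation is either empty or the one from Lemma 2. In each round from $n$ on, there is an $\ell\ge1$ such that every agent holds $\ell$ or $\ell+1$ full copies of $M$. All these allocations are $\frac12$-EFX. ∎

### 4.3 $\alpha$-TMMS

The obstruction for TMMS involves two moments. When about $n$ goods have been handed out, they must be spread over all agents. Soon afterwards, a few agents need many of those same goods.

**Theorem 6.** Let $r\le n$ and $16(r/n)^{1/3}<\alpha\le 1$. Some instance with identical bi-valued valuations has no $\alpha$-TMMS allocation.

*Proof.* Let $q=\lfloor(n/r)^{1/3}\rfloor\ge16$ and $T=\lceil n/q\rceil-1$. Each day has $q$ large goods of value $n$ and one unit good. Suppose an $\alpha$-TMMS allocation exists.

Put $s=\lceil n/(q+1)\rceil+r-1$. We have $s\le T$, because $n/(q(q+1))\ge2r$. After round $s$, the first $\lceil n/(q+1)\rceil$ days have been handed out. The maximin share is then positive, so every agent holds a good. At most $(q+1)s\le n+(q+1)r$ goods have arrived.

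Let $D=n-qT\in[q]$. After round $T$, the maximin share is at least $\lfloor T/D\rfloor$, and some $D$ agents have no large good. Together they held at most $D+(q+1)r$ goods after round $s$. At most $T-n/(q+1)\le n/q^2$ unit goods are handed out later. Their total value is therefore at most
$$D+(q+1)r+n/q^2\le3qr+n/q^2\le4n/q^2.$$
However, they need at least $\alpha D\lfloor T/D\rfloor\ge\alpha(n/q-q)\ge\alpha n/(2q)$. Hence $\alpha\le8/q\le16(r/n)^{1/3}$, a contradiction. ∎

**Theorem 7.** There is an absolute constant $c_0>0$ such that, for $2\le r\le n$ and every $T$, a $c_0(r/n)^{1/3}$-TMMS allocation exists. It can be computed in expected polynomial time.

*Proof.* Intuitively, we choose the releases so that the number of released goods of rank at most $k$ is never close to $n$, for any $k$. Only the last release is beyond our control. We then keep one highly ranked good with each agent, using a random matching. An agent whose good is not valuable enough is compensated with recent goods of lower rank.

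Set
$$w=\Big\lfloor\frac{r+1}3\Big\rfloor\ge\frac r4,\qquad\gamma=2^{-9}\Big(\frac wn\Big)^{1/3},\qquad\lambda=c\gamma,\qquad h(t)=\min\Big\{t,\frac{wn}t\Big\},$$
where $c\le1/32$ is a small absolute constant, fixed in Lemma 6.

It suffices to obtain the ratio $\alpha=\lambda/2$ when $w\le T\le n$. If $T<w$, we postpone everything to round $T$ and apply Theorem 1. If $T>n$, we solve each complete block of $n$ days separately and allocate the remaining days arbitrarily on arrival. After $\ell\ge1$ complete blocks, agent $i$ has value at least $\ell\alpha v_i(M)$. Until the next block ends, her maximin share is at most $(\ell+1)v_i(M)$. So we lose at most a factor of $2$.

Assume from now on that $w\le T\le n$. By adding worthless goods, assume also that $m\ge n$. Algorithm 2 summarizes the construction, whose terms are defined in the corresponding steps.

> **Algorithm 2.** Returns a $\frac\lambda2$-TMMS allocation when $w\le T\le n$
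> 1. Choose a chain of states, which determines the schedule.
> 2. Label $n$ cells in each state.
> 3. Form the zones, which consist of unlabelled cells.
> 4. Compute each agent's requests for cells in the zones.
> 5. Match agents to labels at random until all loads are at most $1$. Round the active requests and run the resulting picking sequences.

**Step 1: The schedule.** A *cell* $(k,s)\in[m]\times[T]$ stands for the $k$-th pick from day $s$, and we call $k$ its *row*. We will assign the cells to agents. By Observation 1, a cell in row $k$ gives its owner at least her $k$-th largest value.

A *state* $\sigma=(t,b)$ consists of all cells of days $1,\dots,t$ and the first $b$ cells of day $t+1$. Define
$$D_\sigma(k)=n-tk-\min\{k,b\}.$$
This is $n$ minus the number of cells of $\sigma$ in the first $k$ rows. Let $Q_\sigma$ be the least $k$ with $D_\sigma(k)\le0$.

**Lemma 3.** There is an increasing chain of states $(t_1,b_1),\dots,(t_L,b_L)=(T,0)$ with $w\le t_1\le3w-2$ and $w\le t_{j+1}-t_j\le2w-1$, in which every state $\sigma=(t,b)$ except the last satisfies $b<Q_\sigma$ and
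$$|D_\sigma(k)|\ge\max\{\lfloor h(t)/8\rfloor,\ b/2\}\qquad\text{for all }k\ge0.$$

*Proof.* We work backwards from $(T,0)$. While the earliest state chosen has $t^+\ge3w-1$ full days, put $t_0=t^+-2w+1\ge w$ and $G=\lfloor h(t_0)/4\rfloor$. If $|t_0k-n|\ge G$ for all $k$, add the state $(t_0,0)$.

Otherwise, take $k$ with $|t_0k-n|<G$, write $n+G=tk+b$ with $0\le b<k$, and add $\sigma=(t,b)$. Then $0<(t-t_0)k+b<2G$, so $t\ge t_0$ and $b<2G$. Since $t_0k>n-G\ge n/2$, we have $wk>wn/(2t_0)\ge2G$. Hence $t\le t_0+w-1<2t_0$, which gives the required gap.

Moreover, $D_\sigma(k)=-G$ and $D_\sigma(k-1)\ge t-G\ge G\ge1$. So $Q_\sigma=k>b$, and $|D_\sigma|\ge G$ everywhere by monotonicity. Finally, $h(t)\le2h(t_0)$ gives $G\ge\lfloor h(t)/8\rfloor$. ∎

From now on, "state" means a state of this chain. The good picked at cell $(k,s)$ is handed out in round $\min\{t_j+1,T\}$, where $(t_j,b_j)$ is the first state containing the cell. If $j=1$, it waits at most $t_1$ rounds. If $j>1$, then $s>t_{j-1}$, so it waits at most $t_j-t_{j-1}$ rounds. Both bounds are at most $3w-2\le r-1$. After each round, the cells handed out form a state or the empty set, so it suffices to prove fairness at the states.

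A *pair* $(\sigma,q)$ consists of a state $\sigma=(t,b)$ and an integer $0\le q<Q_\sigma$. Its *deficit* is $D=D_\sigma(q)\ge1$, and Lemma 3 gives $b\le2D$. Call the pair *regular* if $D\ge h(t)/16$.

By Lemma 3, every pair at a non-final state is regular. At the final state the deficits differ by multiples of $T$. So at most one pair is not regular, and we call it *exceptional*. If it exists, it has $q=q^*=\lceil n/T\rceil-1$ and deficit $D^*<T/16$, which implies $T>16$.

**Step 2: Labels.** If there is an exceptional pair, reserve for it the cells
$$E=\{(k,s):k>q^*,\ (1-\gamma)T<s\le T\}.$$
Otherwise, let $E=\emptyset$.

**Lemma 4.** For every state $\sigma$ and every $p\le Q_\sigma$, at most $|D_\sigma(p)|$ cells of $E\cap\sigma$ lie in the first $p$ rows.

*Proof.* Assume $E\cap\sigma\ne\emptyset$. Each nonempty row of $E$ has $\lceil\gamma T\rceil$ cells. At the final state only $p=q^*+1$ matters, and $|D_\sigma(p)|=T-D^*\ge\lceil\gamma T\rceil$.

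Let $\sigma=(t,b)$ be non-final and take $(k,s)\in E\cap\sigma$. If $s=T$, then $t=T-1$ and $k\le b<Q_\sigma$. This gives $kT<n$, contradicting $k>q^*$. Hence $(1-\gamma)T<s\le\min\{T-1,t+1\}$. It follows that $\gamma T>1$, and therefore
$$\lceil\gamma T\rceil<2\gamma T,\qquad w\le T-t<2\gamma T.$$

**Case 1:** $n/T\le1/(8\gamma)$. Then $q^*+1\le1/(4\gamma)$, so
$$-D_\sigma(q^*+1)\ge T-D^*-(q^*+1)(T-t)\ge T-\tfrac T{16}-\tfrac T2>2\gamma T.$$
Thus $Q_\sigma\le q^*+1$. Only row $q^*+1$ contributes, and the bound holds.

**Case 2:** $n/T>1/(8\gamma)$. Since $t\ge T/2$, the number of contributing rows is at most
$$Q_\sigma-q^*\le\frac nt-\frac nT+2\le\frac{20\gamma n}T.$$
So there are at most $40\gamma^2n$ cells to count. We also have $t>w/(4\gamma)$ and $wn/t>w/(8\gamma)$. Hence $h(t)/8>w/(64\gamma)=2^{21}\gamma^2n$. The number of cells is an integer, so it is at most $\lfloor h(t)/8\rfloor\le|D_\sigma(p)|$. ∎

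Order the cells by row, breaking ties by day. Let $K_\sigma$ be the first $n$ cells of $\sigma\setminus E$. Lemma 4 gives two properties:

- **(K1)** All cells of $K_\sigma$ lie in the first $Q_\sigma$ rows.
- **(K2)** For every pair $(\sigma,q)$, at most $2D_\sigma(q)$ cells of $K_\sigma$ lie outside the first $q$ rows.

A cell of $\sigma\setminus K_\sigma$ belongs to $K_\tau$ for no later state $\tau$. We can therefore label the cells of $\bigcup_\sigma K_\sigma$ so that each $K_\sigma$ carries all the labels $1,\dots,n$. We label the first set arbitrarily, and at each later state we give the entering cells the labels of the leaving cells. Each agent will be matched to one label and will own all cells that carry it.

**Step 3: Zones.** For a pair $(\sigma,q)$ with $\sigma=(t,b)$ and deficit $D$, define
$$\eta=2^{-9}\max\Big\{\sqrt{\frac Dn},\ \frac wD\Big\}$$
if the pair is regular, and $\eta=\gamma$ if it is exceptional. The two terms in the maximum both equal $(w/n)^{1/3}$ at $D=w^{2/3}n^{1/3}$, so $\eta\ge\gamma$. This is the source of the cube root. A regular pair has $D\ge h(t)/16\ge w/16$, so always $\eta\le1/32$.

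The *zone* of the pair is the set of cells $(k,s)$ with
$$k-q\ge\frac D{\eta t},\qquad(1-\eta)t<s\le t.$$

**Lemma 5.** No cell of a zone is labelled.

*Proof.* The exceptional zone lies in $E$, which has no labelled cells.

Next, no cell $(k,s)$ with $ks>n$ is labelled. Indeed, if such a cell is outside $E$, then so is all of $[k]\times[s]$. Every state containing the cell contains this box, so at least $n$ cells outside $E$ precede it.

Now let $(k,s)$ be in a regular zone, and put $x=k-q\ge1$. We have $xt\ge D/\eta\ge32D$ and $qt\ge n-D-b\ge n-3D$. Thus $kt\ge n+xt/2$. If $xt\ge4\eta n$, then
$$ks>(1-\eta)(1+2\eta)n\ge n,$$
and we are done. This covers the first two of the following cases.

**Case 1:** $\eta=2^{-9}\sqrt{D/n}$. Then $xt\ge D/\eta=2^{18}\eta n$.

**Case 2:** $\eta=2^{-9}w/D$ and $h(t)=wn/t$. Regularity gives $\eta n\le t/32\le xt/32$.

**Case 3:** $\eta=2^{-9}w/D$ and $h(t)=t$. Regularity gives $t\le16D$, so $(x-1)t\ge D$ and $k>Q_\sigma$. By (K1), the cell is not in $K_\sigma$, and hence not in $K_\tau$ for any later $\tau$. If $s=t$, then $ks>n$ and we are done. Otherwise $1\le t-s<\eta t\le w/32$, so $s\ge t-w+2$. By Lemma 3, no earlier state contains the cell. ∎

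**Step 4: Requests.** Fix an agent. Let $u_1\ge\dots\ge u_m$ be her values for the goods of $M$, and let $R(q)=\sum_{k>q}u_k$. We count a cell in row $k$ as worth $u_k$ to her. For $\sigma=(t,b)$, define
$$z_\sigma=\min_{0\le q<Q_\sigma}\frac{2tR(q)}{D_\sigma(q)}.$$

Her maximin share at $\sigma$ is at most $z_\sigma$, whichever goods are picked from the incomplete day. To see this, set aside her best $q$ goods from each full day and her best $\min\{q,b\}$ among the $b$ additional goods. In any partition, at least $D_\sigma(q)$ bundles avoid these goods. The remaining goods are worth at most $(t+1)R(q)\le 2tR(q)$ in total.

Scan the states in order. *Mark* $\sigma$ if $z_\sigma$ is positive and at least twice its value at the last marked state, if there is one. It suffices to give the agent cells of $\sigma$ worth $\lambda z_\sigma$ for every marked $\sigma$. She then has at least $\lambda/2$ times her maximin share at every state.

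For a marked $\sigma$, write $Z=z_\sigma$ and let $q$ be the number of rows with $u_k\ge\lambda Z$. If $q\ge Q_\sigma$, her cell in $K_\sigma$ suffices by (K1).

Otherwise $(\sigma,q)$ is a pair, with deficit $D$ and parameter $\eta$, and
$$\theta:=\frac{DZ}{2tR(q)}\le1.$$
The agent makes a *request* for the cells $(k,s)$ of its zone that satisfy $R(k-1)\ge R(q)/4$. The requested rows form an interval.

Among the rows after $q$, those before the zone have total value at most $\lambda Z\cdot D/(\eta t)\le2\lambda R(q)/\eta\le R(q)/4$ per day. Those with $R(k-1)<R(q)/4$ have total value less than $R(q)/4$ per day. The zone spans at least $\eta t$ days, so the requested cells are worth at least $\eta tR(q)/2$. Consequently, the fraction
$$f=\frac{4\lambda Z}{\eta tR(q)}=\frac{8\lambda\theta}{\eta D}$$
of every requested cell is worth at least $2\lambda Z$ in total. Each requested cell is worth less than $\lambda Z$.

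**Step 5: Serving the requests.** Match the agents to the labels uniformly at random. A request for $(\sigma,q)$ is *active* if the agent's cell in $K_\sigma$ lies outside the first $q$ rows. If the request is inactive, that cell is already worth at least $\lambda Z$. By (K2), a request is active with probability at most $2D/n$. The *load* of a cell is the sum of $f$ over the active requests that contain it.

**Lemma 6.** If the absolute constant $c$ is small enough, then with probability at least $1/2$ every cell has load at most $1$.

*Proof.* Each agent makes at most one exceptional request, and by (K2) at most $2D^*$ of these are active. They contribute at most $16\lambda/\gamma\le1/2$ to any load. It remains to bound the contribution of the regular requests by $1/2$.

Fix a cell $(k,s)$ and an agent. Each of her regular requests containing the cell satisfies
$$s\le t<2s,\qquad R(k-1)\le R(q)\le4R(k-1).$$
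Group these requests by $j=\lfloor\log_2D\rfloor$. Within a group, the ratio $\theta/Z=D/(2tR(q))$ varies by a factor of at most $16$. The values of $Z$ at least double from one request to the next, and the request with the largest $Z$ has $\theta\le1$. Hence
$$\sum\theta\le32\quad\text{within each group.}\tag{1}$$

Let $X$ be the load that regular requests place on the cell. One request contributes at most $(2D/n)f=16\lambda\theta/(\eta n)$ to $\mathbb EX$. Summing over the $n$ agents and using (1),
$$\mathbb EX\le16\cdot32\cdot2^9\,\lambda\sum_{j\ge0}\min\Big\{\sqrt{\frac n{2^j}},\ \frac{2^{j+1}}w\Big\}=O\Big(\lambda\Big(\frac nw\Big)^{1/3}\Big)=O(c).$$
Here the sum is bounded by two geometric series that meet near $2^j=w^{2/3}n^{1/3}$.

Every regular request has $\eta D\ge2^{-9}w$, and there are at most $1+\log_2n$ groups. By (1), one agent therefore contributes at most
$$O(\lambda w^{-1}\log n)=O(c\,n^{-1/3}\log n)$$
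to $X$, whatever her label. All implied constants are absolute, and $n^{-1/3}\log^2n$ is bounded. So we can fix $c$ such that $\mathbb EX\le1/16$ and each agent contributes at most $\beta=1/(24\ln n)$. An agent's contribution depends only on her own label, so Lemma 1 gives $\Pr[X>1/2]\le n^{-4}$.

There are at most $n$ states, and hence at most $n^2$ requests. Since requested rows form intervals, the largest value of $X$ on a given day is attained in the first row of some request. A union bound over at most $n^2$ rows and $n$ days gives a failure probability of at most $1/n\le1/2$. ∎

We resample the matching until all loads are at most $1$. We then apply Theorem 2 with the active requests as clients. Each receives whole cells from its zone worth at least $2\lambda Z-\lambda Z=\lambda Z$. By Lemma 5, this does not conflict with the labelled cells. All remaining cells are assigned arbitrarily.

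Every agent now has value at least $\lambda z_\sigma$ at each of her marked states, so the allocation is $\frac\lambda2$-TMMS. The expected number of samples is at most two, and all other steps take polynomial time. To keep the numbers rational, we may round each $f$ up to a power of two, which affects only the choice of $c$. ∎

## 5 Discussion

Under identical days, the two notions respond to delay in different ways. For $T\ge n$, approximate TEFX becomes possible abruptly at $r=\lceil n/2\rceil$, and its optimal ratio stays at $1/2$ through $r=n-2$. The optimal TMMS ratio grows as the cube root of $r/n$ throughout $2\le r\le n$. We have not optimized the constant in Theorem 7, so its improvement over $1/n$ is asymptotic.

Three questions remain. First, what is the optimal TEFX ratio for $r\ge n-1$? Second, does Lemma 2 hold with exact EFX, leaving aside the running time? If so, the first three steps of Algorithm 1 would give exact TEFX for $T=n$ with the smallest possible buffer. Third, can a simple deterministic rule attain the cube-root bound with a practical constant?
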